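# ON THE OPTIMALITY OF THE NORMAL CONE CALCULUS UNDER CALMNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a constraint system is calm, the limiting normal cone to its solution set can be estimated by the limiting normal cones to its data. We ask, in finite dimensions, whether smaller cones would do. The first part considers local, closed-valued notions of normal cone that agree with the usual one on convex polyhedra. If such a notion obeys the standard rules for affine preimages and linear images, then it contains Mordukhovich's cone. Unlike the classical minimality theorems, this needs no robustness assumption. If the image rule is demanded only under calmness, the smallest possible cone for a geometrically derivable set is the limiting normal cone to its tangent cone. The second part derives a counterpart for subdifferentials and treats complementarity constraints. We find all closed cones that can serve as the multiplier set of every biactive pair in all calm systems with arbitrarily many pairs and an arbitrary closed abstract constraint. The minimal ones are the cone of M-stationarity and two half-planes.

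**Key words.** calmness, normal cones, nonsmooth calculus, minimality of subdifferentials, complementarity constraints, M-stationarity

**AMS subject classifications.** 49J52, 49J53, 90C33, 90C46

**1. Introduction.** A calculus rule of nonsmooth analysis can be improved by weakening its qualification condition or by shrinking the sets in its conclusion. The first route has led to calmness and has been explored in depth (e.g., [6], [9], [3], [1]). This paper determines how far the second route can lead.

Recall that a multifunction $M:\mathbb R^m\rightrightarrows\mathbb R^n$ has the *Aubin property* around $(\bar y,\bar x)\in\operatorname{Gph}M$ if, for some $L>0$,
$$d(x,M(y'))\le L\|y-y'\|$$
whenever $y,y'$ are near $\bar y$ and $x\in M(y)$ is near $\bar x$. It is *calm* at $(\bar y,\bar x)$ if this holds for $y'=\bar y$. For closed graphs, the Aubin property is characterized by Mordukhovich's criterion [11]
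$$(y^*,0)\in N_{\operatorname{Gph}M}(\bar y,\bar x)\ \Longrightarrow\ y^*=0,\tag{1.1}$$
where $N$ is the limiting normal cone. Consider a constraint system
$$M(y)=\{x\in C\mid g(x)+y\in D\}\tag{1.2}$$
with $C,D$ closed and $g$ locally Lipschitz. Henrion, Jourani, and Outrata [6, Theorem 4.1] proved that calmness of $M$ at $(0,\bar x)$ implies
$$N_{M(0)}(\bar x)\subseteq\bigcup_{y^*\in N_D(g(\bar x))}D^*g(\bar x)(y^*)+N_C(\bar x).\tag{1.3}$$
This rule for preimages has a companion for images (cf. [15, Theorem 6.43]). If $F$ is compact, $A$ is linear, and $\bar x$ is the only point of $F$ mapped to $A\bar x$, then
$$A^TN_{AF}(A\bar x)\subseteq N_F(\bar x).\tag{1.4}$$
Most of the first-order calculus reduces to these two patterns [3].

Is $N$ the smallest cone with such a calculus? The classical minimality and uniqueness theorems of Ioffe [7], [8] and of Mordukhovich and Shao [12] give a positive answer among *robust* constructions, that is, those that are outer semicontinuous in the reference point. Robustness, however, is the very property by which $N$ is generated from regular normals. Without it there are smaller objects that still have exact sum and multiplier rules. Treiman's linear normal cone [16] lies inside $N$, and the subdifferential of Michel and Penot [10] lies inside Clarke's.

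For optimality conditions, the evidence against minimality is stronger still. Applied to complementarity constraints, (1.3) yields M-stationarity [14], and sharper conditions were found in [2] and [4]. For smooth data, Harder [5] showed that one of the two half-axes in the multiplier cone of M-stationarity can be deleted, for all biactive pairs at once.

We prove three results, all in finite dimensions. The first two concern constructions that assign a closed cone to each closed set at each of its points, depend only on the set near that point, and give the usual cone for convex polyhedra.

* If such a construction satisfies (1.3) for affine $g$ under the Aubin property, and satisfies (1.4), then it contains $N$ (Theorem 3.2). No robustness is assumed.
* If (1.4) is demanded only when $w\mapsto\{x\in F\mid Ax=w\}$ is calm, then for a geometrically derivable set $D$ the smallest possible cone is $N_{T_D(\bar y)}(0)$ (Theorem 3.3).
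* For complementarity constraints, neither a construction on all sets nor an image rule has to be postulated. Suppose that a closed cone $K\subseteq\mathbb R^2$ can be used for every biactive pair on the right-hand side of (1.3), for any number of pairs and any closed $C$, with only regular normals on the left. Then $K$ contains the cone of M-stationarity or the normal cone to one of the two branches, and the converse holds as well (Theorem 4.5). In particular, Harder's refinement does not extend to the systems (1.2).

To our knowledge, these lower bounds are new. Section 2 fixes the terminology, and section 3 proves the first two results. Section 4 applies them to subdifferentials and to the criterion (1.1), and then proves the third.

**2. Notation and basic concepts.** Norms are Euclidean unless marked otherwise. We write $B(x,r)$ for a closed ball, $\mathbb B$ and $\mathbb S$ for the unit ball and sphere, and $d_C=d(\cdot,C)$. Cones contain the origin and need not be convex. The contingent, regular normal, and limiting normal cones are $T_C$, $\widehat N_C$, and $N_C$. The regular and limiting subdifferentials are $\widehat\partial$ and $\partial$. For locally Lipschitz $g$, the coderivative is $D^*g(x)(y^*)=\partial\langle y^*,g\rangle(x)$; it has a closed graph as a multifunction of $y^*$.

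Sets converge in the sense of Painlevé and Kuratowski. For nonempty closed sets this means pointwise convergence of their distance functions. Every sequence of closed sets containing the origin has a convergent subsequence. All of this can be found in [15].

DEFINITION 2.1. *A* normal cone construction *$\mathcal N$ assigns a closed cone $\mathcal N_D(x)\subseteq\mathbb R^n$ to each $n$, each closed $D\subseteq\mathbb R^n$, and each $x\in D$, in such a way that*

(1) *$\mathcal N_D(x)=\mathcal N_{D'}(x)$ if $D$ and $D'$ coincide near $x$;*

(2) *$\mathcal N_D(x)=N_D(x)$ if $D$ is a convex polyhedron.*

DEFINITION 2.2. *The construction $\mathcal N$ obeys the* preimage rule *if*
$$\mathcal N_{M(0)}(\bar x)\subseteq\operatorname{cl}\big[\nabla g^T\mathcal N_D(g(\bar x))+\mathcal N_C(\bar x)\big]\tag{2.1}$$
*whenever, in* (1.2), *$g$ is affine and $M$ has the Aubin property around $(0,\bar x)$. It obeys the* image rule *if*
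$$A^T\mathcal N_{AF}(A\bar x)\subseteq\mathcal N_F(\bar x)\tag{2.2}$$
*whenever $F$ is compact, $A$ is linear, and $\{x\in F\mid Ax=A\bar x\}=\{\bar x\}$. It obeys the* calm image rule *if* (2.2) *holds under the further assumption that $w\mapsto\{x\in F\mid Ax=w\}$ is calm at $(A\bar x,\bar x)$.*

The rules are stated in a weak form because they will serve as hypotheses. By compactness, the assumption of the calm image rule amounts to the existence of $\kappa>0$ with
$$\|x-\bar x\|\le\kappa\|A(x-\bar x)\|\quad\forall x\in F.\tag{2.3}$$
Applying (2.1) with $C=\mathbb R^n$ to an affine isomorphism $\Phi$ and to its inverse gives
$$\mathcal N_{\Phi^{-1}(D)}(x)=\nabla\Phi^T\mathcal N_D(\Phi(x)).\tag{2.4}$$

DEFINITION 2.3. *A* tangent set *to a closed set $D$ at $x\in D$ is a limit $P$ of $t_k^{-1}(D-x)$ for some sequence $t_k\downarrow0$. We put*
$$N^\ell_D(x):=\operatorname{cl}\bigcup\{\widehat N_P(p)\mid P\text{ is a tangent set to }D\text{ at }x,\ p\in P\}.$$
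*The set $D$ is* (geometrically) derivable *at $x$ if $T_D(x)$ is its only tangent set there.*

This is a description of Treiman's linear normal cone [16] by tangent sets. Every tangent set lies in $T_D(x)$, and normals to a limit of sets are limits of normals to these sets [15, Exercise 6.18]. Hence
$$\widehat N_D(x)\subseteq N^\ell_D(x)\subseteq N_D(x),\tag{2.5}$$
and $N^\ell$ is a normal cone construction. If $D$ is derivable at $x$, then $N^\ell_D(x)=N_{T_D(x)}(0)$. Semialgebraic sets, Clarke regular sets, and finite unions of such sets are derivable.

Calmness of (1.2) at $(0,\bar x)$ implies that, for $E=M(0)$ and some $\kappa>0$,
$$d_E(x)\le\kappa\big[d_C(x)+d_D(g(x))\big]\quad\text{for all }x\text{ near }\bar x.\tag{2.6}$$
Indeed, let $x'$ be a projection of $x$ onto $C$. Then $x'\in M(y)$ for some $y$ with $\|y\|=d_D(g(x'))$, and (2.6) follows from the Lipschitz continuity of $g$. We shall use the following standard bounded form of (1.3); cf. [6], [9].

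LEMMA 2.4. *Let $C,D,E$ be closed, let $g$ be locally Lipschitz, and let* (2.6) *hold near $\bar x\in E\cap C\cap g^{-1}(D)$. Then*
$$\widehat N_E(\bar x)\cap\mathbb B\subseteq\bigcup_{y^*\in N_D(g(\bar x))\cap\kappa\mathbb B}D^*g(\bar x)(y^*)+\big(N_C(\bar x)\cap\kappa\mathbb B\big).$$

*Proof.* Both sides of (2.6) vanish at $\bar x$. Hence every element of $\widehat N_E(\bar x)\cap\mathbb B=\widehat\partial d_E(\bar x)$ is a regular subgradient of the right-hand side. Now apply the sum and chain rules for Lipschitz data and the formula $\partial d_C=N_C\cap\mathbb B$ on $C$ [15, Corollary 10.9, Theorem 10.49, Example 8.53]. $\square$

**3. Characterization of normal cones by their calculus.** The main step is an auxiliary result about the reentrant corner
$$\Theta:=\{w\in\mathbb R^2\mid w_1\le0\ \text{or}\ w_2\le0\}.$$
The preimage rule forces a nonzero normal to $\Theta$ at the origin. We shall write $\Theta$ locally as a linear image of a set built from $D$, in which one edge of $\Theta$ is produced by approximate normals to $D$ at points near $\bar y$. The image rule then carries the normal at the corner back to $\bar y$ itself.

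PROPOSITION 3.1. *Let the normal cone construction $\mathcal N$ obey the preimage rule. Let $D\subseteq\mathbb R^n$ be closed, $\bar y\in D$, $y^*\in\mathbb R^n$, and $\varepsilon>0$. Suppose that there are points $z_k\in D$ with $z_k\to\bar y$ and a strictly decreasing sequence $\rho_k\to0$ such that*
$$\langle y^*,y-z_k\rangle\le\varepsilon\|y-z_k\|\quad\forall y\in D\cap B(z_k,2\rho_k),\ \forall k\ge1.\tag{3.1}$$
*Then $d(y^*,\mathcal N_D(\bar y))\le2\sqrt n\,\varepsilon$ in each of the following cases:*

(a) *$\mathcal N$ obeys the image rule.*

(b) *$\mathcal N$ obeys the calm image rule, and $\sup_k\|z_k-\bar y\|/\rho_{k+1}<\infty$.*

*Proof.* *Step* 1: *a normal to the corner.* In (1.2), take $C=\mathbb R$, $g(t)=(t,t)$, and $\Theta$ as the target set. Then $M(y)=(-\infty,-\min\{y_1,y_2\}]$ has the Aubin property, and $M(0)=\mathbb R_-$. Since $1\in\mathcal N_{\mathbb R_-}(0)$ and $\mathcal N_{\mathbb R}(0)=\{0\}$, (2.1) yields some $(\alpha,\beta)\in\mathcal N_\Theta(0)$ with $\alpha+\beta>0$. By (2.4), $\mathcal N_\Theta(0)$ is invariant under exchanging the coordinates. So we may fix
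$$(\alpha,\beta)\in\mathcal N_\Theta(0)\quad\text{with }\beta>0.\tag{3.2}$$

*Step* 2: *the corner as a linear image.* Define a compact set of triples $b=(z,\rho,\sigma)\in\mathbb R^n\times\mathbb R\times\mathbb R$ by
$$H:=\big(\{\bar y\}\times[-1,0]\times[-1,1]\big)\ \cup\ \bigcup_{k\ge1}\big(\{z_k\}\times[\rho_{k+1},\rho_k]\times[-1,0]\big).$$
In the space of the variables $x=(y,b,s)$, with $y\in\mathbb R^n$ and $s\in\mathbb R$, put
$$Q:=\{x\mid\|y-z\|_1\le s\le1\},\qquad F_1:=\{x\in Q\mid b\in H\},\qquad F:=\{x\in F_1\mid y\in D\}.$$
Then $Q$ is a convex polyhedron, $F$ is compact, and $\bar x:=(\bar y,(\bar y,0,0),0)\in F$. Fix $R>0$ and define a linear mapping by
$$Ax=(w_1,w_2):=\big(\rho-s,\ \sigma+R[\langle y^*,y-z\rangle-2\varepsilon s]\big).$$
Note that $A\bar x=0$. Each $x\in F$ falls under one of three cases.

* If $\rho\le0$, then $w_1\le0$ and $|\rho|+s=|w_1|$.
* If $\rho>0$ and $s\ge2\rho$, then $w_1<0$ and $\rho+s\le3|w_1|$.
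* If $\rho>0$ and $s<2\rho$, then $\sigma\le0$, and for some $k$ we have $z=z_k$ and $\|y-z_k\|\le s<2\rho_k$. By (3.1), $w_2\le-R\varepsilon s\le0$. Hence $s\le|w_2|/(R\varepsilon)$, while $\rho=w_1+s$.

In every case $Ax\in\Theta$. Choosing $y=z$ and $s=0$ gives $Ax=(\rho,\sigma)$, so $AF$ contains both $[-1,0]\times[-1,1]$ and $(0,\rho_1]\times[-1,0]$. Thus $AF$ coincides with $\Theta$ near the origin.

The three cases and the formula for $w_2$ also provide a constant $c$, depending on $R$, such that
$$|\rho|+|\sigma|+s+\|y-z\|\le c\|Ax\|\quad\forall x\in F.\tag{3.3}$$
In $H$, the equality $\rho=0$ forces $z=\bar y$. So $\bar x$ is the only zero of $A$ in $F$. In case (b), $\|z-\bar y\|$ is bounded on $H$ by a multiple of $|\rho|$, and (3.3) yields (2.3). Hence (2.2) applies in both cases and gives
$$A^T(\alpha,\beta)\in\mathcal N_F(\bar x).\tag{3.4}$$

*Step* 3: *an upper estimate for $\mathcal N_F(\bar x)$.* The multifunction $p\mapsto\{x\in Q\mid b+p\in H\}$ has the Aubin property. To pass from $p$ to $p'$, add $p-p'$ to $b$ and add its $z$-component to $y$. The cone $N_Q(\bar x)$ consists of the vectors $(q,(-q,0,0),-\tau)$ with $\|q\|_\infty\le\tau$. So (2.1) gives
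$$\mathcal N_{F_1}(\bar x)\subseteq\{(q,b^*,-\tau)\mid\|q\|_\infty\le\tau,\ b^*\in\mathbb R^{n+2}\}.$$

The multifunction $p\mapsto\{x\in F_1\mid y+p\in D\}$ has the Aubin property around $(0,\bar x)$ as well. Here one adds $p-p'$ to $y$ and $\|p-p'\|_1$ to $s$. A second application of (2.1) shows that $\mathcal N_F(\bar x)$ lies in the closed set
$$\{(v,b^*,-\tau)\mid d(v,\mathcal N_D(\bar y))\le\sqrt n\,\tau\}.$$

The vector in (3.4) has $y$-component $\beta Ry^*$ and $s$-component $-\alpha-2\beta R\varepsilon$. Dividing by $\beta R>0$, we obtain
$$d(y^*,\mathcal N_D(\bar y))\le\sqrt n\Big(\frac{\alpha}{\beta R}+2\varepsilon\Big).$$
The pair in (3.2) does not depend on $R$. Letting $R\to\infty$ completes the proof. $\square$

We can now prove the first main result.

THEOREM 3.2. *If a normal cone construction $\mathcal N$ obeys the preimage rule and the image rule, then*
$$N_D(\bar y)\subseteq\mathcal N_D(\bar y)$$
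*for every closed $D\subseteq\mathbb R^n$ and every $\bar y\in D$. Mordukhovich's cone is thus the smallest normal cone construction obeying both rules, and Clarke's cone is the smallest convex-valued one.*

*Proof.* Let $y^*\in N_D(\bar y)$ and $\varepsilon>0$. There are $z_k\to\bar y$ in $D$ and $z_k^*\in\widehat N_D(z_k)$ with $\|z_k^*-y^*\|\le\varepsilon/2$. Choose a strictly decreasing sequence $\rho_k\to0$ such that
$$\langle z_k^*,y-z_k\rangle\le\tfrac\varepsilon2\|y-z_k\|\quad\forall y\in D\cap B(z_k,2\rho_k).$$
Then (3.1) holds, and Proposition 3.1(a) applies. As $\varepsilon$ is arbitrary and $\mathcal N_D(\bar y)$ is closed, $y^*\in\mathcal N_D(\bar y)$.

By (1.3) and (1.4), $N$ obeys both rules. Taking closed convex hulls in these inclusions shows that Clarke's cone $\operatorname{cl}\operatorname{conv}N$ does too. $\square$

When calmness is the qualification condition for images as well, a smaller cone becomes available. For derivable sets it can be identified exactly. Part (1) of the next theorem is a rescaling of (1.3), in the spirit of [4] and [3]. Its role is to show that the bound in part (2) is attained.

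THEOREM 3.3. (1) *The construction $N^\ell$ obeys the calm image rule. If $g$ is locally Lipschitz and* (1.2) *is calm at $(0,\bar x)$, then*
$$N^\ell_{M(0)}(\bar x)\subseteq\bigcup_{y^*\in N^\ell_D(g(\bar x))}D^*g(\bar x)(y^*)+N^\ell_C(\bar x).\tag{3.5}$$
*In particular, $N^\ell$ obeys the preimage rule.*

(2) *If a normal cone construction $\mathcal N$ obeys the preimage rule and the calm image rule, then*
$$N^\ell_D(\bar y)=N_{T_D(\bar y)}(0)\subseteq\mathcal N_D(\bar y)$$
*whenever $D$ is closed and derivable at $\bar y$.*

*Proof.* (1) Assume (2.3), and let $P=\lim t_k^{-1}(AF-A\bar x)$. Along a subsequence, $t_k^{-1}(F-\bar x)$ converges to some $P_F$, and (2.3) implies $P=AP_F$. For $p\in P_F$ one has $A^T\widehat N_P(Ap)\subseteq\widehat N_{P_F}(p)$. Taking unions and closures gives (2.2).

To prove (3.5), let $P=\lim t_k^{-1}(M(0)-\bar x)$. Along a subsequence, the sets $t_k^{-1}(C-\bar x)$ and $t_k^{-1}(D-g(\bar x))$ converge to some $P_C$ and $P_D$. By the Arzelà–Ascoli theorem, we may also assume that $t_k^{-1}[g(\bar x+t_k\,\cdot)-g(\bar x)]$ converges locally uniformly to a Lipschitz mapping $G$. Then $P\subseteq P_C\cap G^{-1}(P_D)$, and (2.6) yields
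$$d_P\le\kappa\,(d_{P_C}+d_{P_D}\circ G)$$
on the whole space.

The epigraph of $\langle y^*,G\rangle$ is a tangent set to the epigraph of $\langle y^*,g\rangle$. So (2.5) gives $D^*G(p)(y^*)\subseteq D^*g(\bar x)(y^*)$ for all $p$ and $y^*$. By Lemma 2.4, for each $p\in P$,
$$\widehat N_P(p)\cap\mathbb B\subseteq\bigcup_{y^*\in N^\ell_D(g(\bar x))\cap\kappa\mathbb B}D^*g(\bar x)(y^*)+\big(N^\ell_C(\bar x)\cap\kappa\mathbb B\big).$$
The right-hand side is compact and does not depend on $P$ or $p$. Taking closures and using positive homogeneity gives (3.5).

(2) Put $T=T_D(\bar y)$. It suffices to show that $y^*\in\mathcal N_D(\bar y)$ for all $p\in T$ and $y^*\in\widehat N_T(p)$. Given $\varepsilon>0$, choose $r>0$ with
$$\langle y^*,u-p\rangle\le\tfrac\varepsilon2\|u-p\|\quad\forall u\in T\cap B(p,3r).\tag{3.6}$$
By derivability, $D_k:=2^k(D-\bar y)\to T$. For large $k$, let $p_k$ maximize
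$$\psi(u):=\langle y^*,u-p\rangle-\varepsilon\|u-p\|$$
over $D_k\cap B(p,3r)$. Since $d(p,D_k)\to0$, we have $\liminf\psi(p_k)\ge0$. Every accumulation point $u$ of $(p_k)$ lies in $T\cap B(p,3r)$, where $\psi(u)\le-\frac\varepsilon2\|u-p\|$ by (3.6). Hence $p_k\to p$.

For large $k$ and $u\in D_k\cap B(p_k,2r)$, maximality of $p_k$ now gives
$$\langle y^*,u-p_k\rangle\le\varepsilon(\|u-p\|-\|p_k-p\|)\le\varepsilon\|u-p_k\|.$$
After finitely many indices are discarded, $z_k:=\bar y+2^{-k}p_k$ and $\rho_k:=2^{-k}r$ satisfy (3.1), and $\|z_k-\bar y\|/\rho_{k+1}$ is bounded. Apply Proposition 3.1(b) and let $\varepsilon\downarrow0$. $\square$

EXAMPLE 3.4. *Let $D=\{y\in\mathbb R^2\mid y_2\le0\text{ or }y_2\ge y_1^2\}$. This set is derivable at the origin, with $T_D(0)=\mathbb R^2$. Hence $N^\ell_D(0)=\{0\}$, while $N_D(0)=\{0\}\times\mathbb R$. So the image rule in Theorem* 3.2 *cannot be replaced by its calm version. Nor can the preimage rule be omitted, since $\widehat N$ is a normal cone construction that obeys the image rule.*

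If $D-\bar y$ coincides with a cone near the origin, then $N^\ell_D(\bar y)=N_D(\bar y)$. This covers all finite unions of convex polyhedra. For such sets, even the calm version of the calculus admits nothing smaller than $N$.

REMARK 3.5. *Derivability is needed in Theorem* 3.3(2). *Fix a sequence $t_k\downarrow0$ and a free ultrafilter, and admit in Definition* 2.3 *only the limit of $t_k^{-1}(D-x)$ along this ultrafilter. The proof of part* (1) *applies to the resulting construction. Now take $s_k=2^{-k^2}$, $t_k=\sqrt{s_ks_{k+1}}$, and $D=\mathbb R\setminus\bigcup_k(s_k,2s_k)$. This construction gives $\{0\}$ at the origin, whereas $N^\ell_D(0)=\mathbb R$.*

**4. Minimality in applications.**

**4.1. Subdifferential calculus.** The classical minimality theorems are usually stated for subdifferentials. In that setting too, robustness can be replaced by a calculus rule, and it is enough to work with locally Lipschitz functions.

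THEOREM 4.1. *Let $\partial'$ assign a closed set $\partial'f(x)\subseteq\mathbb R^n$ to each $n$, each locally Lipschitz $f:\mathbb R^n\to\mathbb R$, and each $x\in\mathbb R^n$. Assume the following:*

(1) *$\partial'f(x)$ depends only on $f$ near $x$, and it is the usual subdifferential if $f$ is convex.*

(2) *$\partial'(f_1+f_2)(x)\subseteq\partial'f_1(x)+\partial'f_2(x)$, and $\partial'(\kappa f\circ g)(x)\subseteq\kappa\nabla g^T\partial'f(g(x))$ for $\kappa>0$ and affine $g$.*

(3) *$\partial'\max\{f,0\}(x)\subseteq[0,1]\,\partial'f(x)$ if $f(x)=0$.*

(4) *Let $\varphi$ be locally Lipschitz, $r>0$, and $v(w)=\min_{u\in B(\bar u,r)}\varphi(w,u)$. If $\bar u$ is the only minimizer for $w=\bar w$, then $\partial'v(\bar w)\times\{0\}\subseteq\partial'\varphi(\bar w,\bar u)$.*

*Then $\partial f(x)\subseteq\partial'f(x)$ for all locally Lipschitz $f$ and all $x$.*

*Proof.* Let $\mathcal N_D(x)$ be the smallest closed cone containing $\partial'd_D(x)$. By (1), this is a normal cone construction.

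We first prove a comparison principle. Let $E$ be closed and $\bar x\in E$. Let $\pi$ be locally Lipschitz, with $\pi=0$ on $E$ and $d_E\le\pi$ on some ball $B(\bar x,r)$. We claim that
$$\partial'd_E(\bar x)\subseteq\partial'\pi(\bar x).\tag{4.1}$$
For $w$ near $\bar x$,
$$d_E(w)=\min_{u\in B(\bar x,r)}\{\|w-u\|+\pi(u)\},$$
and for $w=\bar x$ the only minimizer is $\bar x$. By (4), (2), and (1), each $w^*\in\partial'd_E(\bar x)$ satisfies $(w^*,0)=(q,-q)+(0,u^*)$ for some $q$ and some $u^*\in\partial'\pi(\bar x)$. This proves (4.1).

Apply (4.1) to the right-hand side of (2.6) and use (2). Passing to the generated closed cones gives the preimage rule.

Next let $F$, $A$, $\bar x$ be as in the image rule. Choose $r$ with $F\subseteq B(\bar x,r)$, and let $\kappa>\|A\|$. Then
$$d_{AF}(w)=\min_{u\in B(\bar x,r)}\{\|w-Au\|+\kappa d_F(u)\},$$
and for $w=A\bar x$ the only minimizer is $\bar x$. As before, we obtain $A^T\partial'd_{AF}(A\bar x)\subseteq\kappa\,\partial'd_F(\bar x)$. So the image rule holds, and Theorem 3.2 applies to $\mathcal N$.

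Finally, let $x^*\in\partial f(x)$. Apply (4.1) to $E=\operatorname{epi}f$ and $\pi(u,t)=\max\{f(u)-t,0\}$. With (1)–(3), this gives
$$(x^*,-1)\in N_E(x,f(x))\subseteq\mathcal N_E(x,f(x))\subseteq\operatorname{cl}\big[\mathbb R_+(\partial'f(x)\times\{-1\})\big].$$
Since $\partial'f(x)$ is closed, it contains $x^*$. $\square$

The limiting subdifferential satisfies (1)–(4) (see [15, Chapter 10]), and hence so does its convex hull, Clarke's subdifferential. The former is therefore the smallest subdifferential with these properties, and the latter is the smallest convex-valued one.

**4.2. The coderivative criterion and uniqueness.** The calculus bounds a normal cone from below. The necessity of (1.1) for the Aubin property bounds it from above, much as tightness does in [8]. The two bounds coincide.

COROLLARY 4.2. *Mordukhovich's cone is the only normal cone construction $\mathcal N$ with the following properties:*

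(1) *It obeys the preimage rule and the image rule.*

(2) *$\mathcal N_{C\times D}(x,y)=\mathcal N_C(x)\times\mathcal N_D(y)$ for all closed $C,D$ and all $(x,y)\in C\times D$.*

(3) *Every closed graph multifunction with the Aubin property satisfies* (1.1) *with $\mathcal N$ in place of $N$.*

*Proof.* The cone $N$ has these properties. If $\mathcal N$ has them, then $N\subseteq\mathcal N$ by Theorem 3.2. Suppose that $x^*\in\mathcal N_D(\bar x)\setminus N_D(\bar x)$, and put
$$M(t):=\{x\in D\mid\langle x^*,x-\bar x\rangle\ge t\}.$$
Its graph is the preimage of $D\times\mathbb R_-$ under the affine isomorphism $(t,x)\mapsto(x,t-\langle x^*,x-\bar x\rangle)$. By (2.4) and (2),
$$\mathcal N_{\operatorname{Gph}M}(0,\bar x)=\{(\tau,v-\tau x^*)\mid\tau\ge0,\ v\in\mathcal N_D(\bar x)\},$$
and the same formula holds for $N$. Since $x^*\notin N_D(\bar x)$, (1.1) shows that $M$ has the Aubin property around $(0,\bar x)$. But $(1,0)\in\mathcal N_{\operatorname{Gph}M}(0,\bar x)$, contradicting (3). $\square$

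**4.3. Complementarity constraints.** Optimality conditions require less than a calculus. For a smooth objective it suffices to estimate the *regular* normal cone to the feasible set, and the multiplier cone may be tailored to one particular $D$. Section 3 does not exclude improvements of this kind, and for smooth programs they exist [5].

A biactive complementarity pair is described by $\Gamma:=\{(u,v)\in\mathbb R^2_+\mid uv=0\}$ at the origin. Its limiting normal cone is
$$N_\Gamma(0)=\mathbb R^2_-\cup(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R),$$
and its two branches have the normal cones $\mathbb R_-\times\mathbb R$ and $\mathbb R\times\mathbb R_-$. We shall show that, for the systems (1.2), these three cones are the only minimal ones.

Two lemmas are needed. By Brouwer's theorem, every bounded continuous perturbation of the identity has a zero. The first lemma shows that four such mappings can hide each other's zeros inside their convex hull. The idea is related to the classical continuous multifunctions of the disk without fixed points (cf. [13]).

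LEMMA 4.3. *There are bounded Lipschitz mappings $F_1,\dots,F_4:\mathbb R^2\to\mathbb R^2$ such that the mappings $G_i(y):=y+F_i(y)$ satisfy*
$$\max\Big\{\min_i\|G_i(y)\|,\ \max_i\langle\nu,G_i(y)\rangle\Big\}>0\quad\forall y\in\mathbb R^2,\ \forall\nu\in\mathbb S.\tag{4.2}$$

*Proof.* Take four distinct points $p_1,\dots,p_4$. Let $G_i(y)$ be the vector $y-p_i$ rotated by the angle $\phi_i(y)$, where $\phi_i$ is smooth and compactly supported. Then $F_i$ is smooth and constant outside a compact set, and $p_i$ is the only zero of $G_i$.

The values $\phi_i(p_l)$, $i\ne l$, can be prescribed freely. Choose them so that, for each $l$, the three nonzero vectors $G_i(p_l)$, $i\neq l$, form angles of $2\pi/3$ with one another. If the first term in (4.2) vanishes, then $y=p_l$ for some $l$, and the second term is positive. $\square$

The second lemma constructs a function whose subgradients are controlled by a family of affine functions.

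LEMMA 4.4. *Let $\Sigma\subseteq\mathbb R^n$ be nonempty, compact, and convex, and let $0\in D\subseteq\mathbb R^n$. Let $\Omega$ be a nonempty compact subset of a Euclidean space, and let*
$$\ell_\omega(\lambda)=\langle e(\omega),\lambda\rangle+e_0(\omega)\qquad(\omega\in\Omega)$$
*with $e$ and $e_0$ Lipschitz. Assume that*
$$\forall x\in D\ \ \forall\omega\in\Omega\ \ \exists\lambda\in\Sigma:\quad\langle\lambda,x\rangle\le0,\quad\ell_\omega(\lambda)\le-1.\tag{4.3}$$
*Call $\lambda\in\Sigma$* critical *if one of the following holds:*

(a) *$\ell_\omega(\lambda)\le0$ for all $\omega\in\Omega$.*

(b) *For some $\omega\in\Omega$, one has $\ell_\omega(\lambda)=0$ and $\ell_{\omega'}(\lambda)\le o(\|\omega'-\omega\|)$ as $\omega'\to\omega$ in $\Omega$.*

*Then there is a Lipschitz function $f:\mathbb R^n\to\mathbb R$ with $f(0)=0$ and $f\ge0$ on $D$ such that every element of $-\partial f(0)$ is a limit of critical points.*

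*Proof.* Put $\psi(x):=\min_{\lambda\in\Sigma}\langle\lambda,x\rangle$ and $f:=-w$, where
$$w(x):=\sup_{t\ge0,\ \omega\in\Omega}\ \min_{\lambda\in\Sigma}\{\langle\lambda,x\rangle+t\ell_\omega(\lambda)\}=\sup_{t\ge0,\ \omega\in\Omega}\{\psi(x+te(\omega))+te_0(\omega)\}.$$
Let $r=\max_{\lambda\in\Sigma}\|\lambda\|$. By (4.3) with $x=0$, each $\ell_\omega$ is at most $-1$ somewhere on $\Sigma$. So the inner minimum is at most $r\|x\|-t$, while for $t=0$ it is at least $-r\|x\|$. The supremum is therefore finite and attained, $w$ is Lipschitz with constant $r$, and $w(0)=0$. Moreover, (4.3) gives $w\le0$ on $D$.

It remains to show that $\lambda$ is critical whenever $-\lambda\in\widehat\partial f(x)$ for some $x$. This inclusion means that
$$w(x')\le w(x)+\langle\lambda,x'-x\rangle+o(\|x'-x\|).\tag{4.4}$$
Superadditivity of $\psi$ gives $w(x')\ge w(x)+\psi(x'-x)$. With (4.4), we get $\psi\le\langle\lambda,\cdot\rangle$, and so $\lambda\in\Sigma$.

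Let $(t,\omega)$ attain the supremum for $x$. Given $t'\ge0$ and $\omega'\in\Omega$, put $x'=x+te(\omega)-t'e(\omega')$. Then
$$w(x')\ge w(x)+t'e_0(\omega')-te_0(\omega).$$
Together with (4.4), this yields
$$t'\ell_{\omega'}(\lambda)-t\ell_\omega(\lambda)\le o(\|t'e(\omega')-te(\omega)\|).$$
If $t=0$, fix any $\omega'$ and let $t'\downarrow0$ to obtain (a). If $t>0$, take $\omega'=\omega$ and let $t'\to t$ from both sides to obtain $\ell_\omega(\lambda)=0$. Then take $t'=t$ and let $\omega'\to\omega$ to obtain (b). $\square$

THEOREM 4.5. *For a closed cone $K\subseteq\mathbb R^2$, the following are equivalent:*

(1) *For every $m$ and every system* (1.2) *with $D=\Gamma^m$, $C$ closed, $g$ locally Lipschitz, and $g(\bar x)=0$, calmness of $M$ at $(0,\bar x)$ implies*
$$\widehat N_{M(0)}(\bar x)\subseteq\bigcup_{y^*\in K^m}D^*g(\bar x)(y^*)+N_C(\bar x).$$

(2) *For every $m$ and every Lipschitz $f:\mathbb R^{2m}\to\mathbb R$ that attains its minimum over $\Gamma^m$ at the origin, one has $0\in\partial f(0)+K^m$.*

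(3) *$K$ contains at least one of the cones $N_\Gamma(0)$, $\mathbb R_-\times\mathbb R$, $\mathbb R\times\mathbb R_-$.*

*Proof.* (3) $\Rightarrow$ (1). We have $N_{\Gamma_0}(0)\subseteq K$, where $\Gamma_0$ is $\Gamma$ or one of its branches. Inequality (2.6) remains true when $\Gamma^m$ is replaced by its subset $\Gamma_0^m$. Now apply Lemma 2.4.

(1) $\Rightarrow$ (2). Take $C=\operatorname{epi}f$ and $g(x,t)=x$. Since $f$ is Lipschitz, $M$ has the Aubin property. The vector $(0,-1)$ is a regular normal to $M(0)$ at $(0,f(0))$. By (1), there is $y^*\in K^m$ with $(-y^*,-1)\in N_C(0,f(0))$, that is, $-y^*\in\partial f(0)$.

(2) $\Rightarrow$ (3). Linear functions with $m=1$ show that $\mathbb R^2_-\subseteq K$. Suppose that (3) fails. Since $N_\Gamma(0)\not\subseteq K$, we may assume by symmetry that $(1,0)\notin K$. Since $K$ is closed and does not contain $\mathbb R_-\times\mathbb R$, there is $\gamma>0$ with $(-1,\gamma)\notin K$. We shall construct a function that violates (2).

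*Step* 1: *the constants.* There is $c\in(0,1]$ such that
$$s\ge0,\quad(h-s,\gamma s)\in K\quad\Longrightarrow\quad ch\le s\le|h|/c.\tag{4.5}$$
Indeed, if the first inequality failed for arbitrarily small $c$, division by $h$ would give $(1,0)\in K$ in the limit. If the second failed, division by $s$ would give $(-1,\gamma)\in K$.

Take $F_i$ and $G_i$ from Lemma 4.3, and let $L\ge1$ be a common Lipschitz constant of the $F_i$. Put
$$R:=1+\max_i\sup_y\|F_i(y)\|,\qquad Y:=B(0,R)\subseteq\mathbb R^2.$$
Let $\eta>0$ be the minimum of the left-hand side of (4.2) over $Y\times\mathbb S$. Choose $\delta>0$ with
$$37L\delta/c^2<\eta.\tag{4.6}$$
Choose $\tau_1,\dots,\tau_J\in Y$ such that every point of $Y$ is within $\delta$ of one of them.

*Step* 2: *multipliers that measure distances.* Let $m=4J$. Index the pairs by $(j,a)$, where $1\le j\le J$ and $a\in\{(\pm1,0),(0,\pm1)\}$. For $y\in\mathbb R^2$ and $s\in\mathbb R^m$, define $\lambda(y,s)\in(\mathbb R^2)^m$ by
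$$\lambda(y,s)_{j,a}:=\big(\langle a,y-\tau_j\rangle-s_{j,a},\ \gamma s_{j,a}\big).$$
Let $\Sigma$ be the image of $Y\times[0,2R]^m$ under this mapping. The mapping is affine and injective. After fixing an affine left inverse, we may therefore regard $y$, $s$, and
$$d_j:=\sum_as_{j,a}$$
as affine functions of $\lambda\in\mathbb R^{2m}$. Note that $d_j\ge0$ on $\Sigma$.

By (4.5), on $\Sigma\cap K^m$ one has $c\|y-\tau_j\|\le d_j\le4\|y-\tau_j\|/c$ for all $j$. Hence $\Sigma\cap K^m$ is contained in the relatively open set
$$U:=\{\lambda\in\Sigma\mid c\|y-\tau_j\|-\delta<d_j<4\|y-\tau_j\|/c+\delta\ \ \forall j\}.$$

*Step* 3: *the affine functions.* Let $\Omega$ be the product of the unit circle $\mathbb S$ and the unit simplex in $\mathbb R^J$. For $\omega=(\nu,\pi)\in\Omega$, put $\tau(\pi):=\sum_l\pi_l\tau_l$ and
$$\ell_\omega(\lambda):=\langle\nu,y\rangle+\max_i\langle\nu,F_i(\tau(\pi))\rangle-\frac{2L}{c}\sum_l\pi_ld_l.$$
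This function is affine in $\lambda$, with coefficients that are Lipschitz in $\omega$.

To verify (4.3) for $D=\Gamma^m$, let $x\in\Gamma^m$ and $\omega\in\Omega$, and take $y=-R\nu$. If the second component of $x_{j,a}$ vanishes, put $s_{j,a}=\max\{\langle a,y-\tau_j\rangle,0\}$. Otherwise its first component vanishes, and we put $s_{j,a}=0$. Then $\lambda=\lambda(y,s)\in\Sigma$, and each pair contributes a nonpositive amount to $\langle\lambda,x\rangle$. By the choice of $R$, $\ell_\omega(\lambda)\le-1$.

*Step* 4: *no point of $U$ is critical.* Let $\lambda\in U$, and choose $j$ with $\|y-\tau_j\|\le\delta$. Then $d_j\le5\delta/c$.

Suppose that condition (a) of Lemma 4.4 holds. Let $\pi$ be the $j$th vertex of the simplex, and let $\nu$ vary. This gives $\|y+F_i(\tau_j)\|\le10L\delta/c^2$ for every $i$. Hence $\|G_i(y)\|\le11L\delta/c^2<\eta$ for every $i$, which contradicts the definition of $\eta$.

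Suppose that condition (b) holds at $\omega=(\nu,\pi)$. Write $\tau=\tau(\pi)$ and $d=\sum_l\pi_ld_l$. The definition of $U$ gives
$$\|y-\tau\|\le\sum_l\pi_l\|y-\tau_l\|\le(d+\delta)/c.\tag{4.7}$$
Move $\pi$ by a fraction $\theta$ toward the $j$th vertex. The resulting change in $\ell_\omega(\lambda)$ is at least
$$\theta\Big[\frac{2L}{c}(d-d_j)-L\|\tau-\tau_j\|\Big].$$
By (b), the bracket is nonpositive. Since $\|\tau-\tau_j\|\le(d+2\delta)/c$ by (4.7), it follows that $d\le2d_j+2\delta$. Therefore
$$d\le12\delta/c,\qquad\|y-\tau\|\le13\delta/c^2.\tag{4.8}$$
The equality $\ell_\omega(\lambda)=0$ now gives
$$\max_i\langle\nu,y+F_i(\tau)\rangle=2Ld/c\in[0,\,24L\delta/c^2].\tag{4.9}$$

Let $i_0$ attain this maximum. For all $\nu'\in\mathbb S$,
$$\ell_{(\nu',\pi)}(\lambda)\ge\langle\nu'-\nu,\ y+F_{i_0}(\tau)\rangle.$$
Letting $\nu'\to\nu$ from both sides in (b) shows that $y+F_{i_0}(\tau)$ is parallel to $\nu$. By (4.9), its norm is at most $24L\delta/c^2$. By (4.8), replacing $\tau$ by $y$ changes each $F_i(\tau)$ by at most $13L\delta/c^2$. We conclude that
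$$\|G_{i_0}(y)\|\le37L\delta/c^2\quad\text{and}\quad\max_i\langle\nu,G_i(y)\rangle\le37L\delta/c^2.$$
In view of (4.6), this again contradicts the definition of $\eta$.

All critical points thus lie in the compact set $\Sigma\setminus U$, which is disjoint from $K^m$. The function $f$ from Lemma 4.4 attains its minimum over $\Gamma^m$ at the origin, yet $-\partial f(0)\cap K^m=\emptyset$. This contradicts (2). $\square$

COROLLARY 4.6. *Let $K$ be a closed cone properly contained in $N_\Gamma(0)$. Then there are $m$, a closed set $C$, and a linear mapping $g$ such that* (1.2) *with $D=\Gamma^m$ has the Aubin property around $(0,0)$, while*
$$\widehat N_{M(0)}(0)\not\subseteq\nabla g^TK^m+N_C(0).$$

*Proof.* Condition (3) of Theorem 4.5 fails for $K$. Hence some $f$, which we may normalize by $f(0)=0$, violates (2). Use the system from the proof of (1) $\Rightarrow$ (2). $\square$

REMARK 4.7. *Corollary* 4.6 *applies to $K=\mathbb R^2_-\cup(\{0\}\times\mathbb R)$, which is a valid multiplier cone for smooth programs with complementarity constraints under a Guignard-type qualification* [5]. *The two results are consistent, because the set $C$ above is the epigraph of a nonsmooth, nonconvex function. Note also that the number $m$ of pairs in the construction depends on $K$. We make no claim for a fixed number of pairs.*

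## REFERENCES

[1] M. BENKO, M. ČERVINKA, AND T. HOHEISEL, *Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs*, arXiv:1906.08337.

[2] M. BENKO AND H. GFRERER, *New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints*, arXiv:1611.08206.

[3] M. BENKO AND P. MEHLITZ, *Calmness and calculus: Two basic patterns*, Set-Valued Var. Anal., 30 (2022), pp. 81–117.

[4] H. GFRERER, *Linearized M-stationarity conditions for general optimization problems*, Set-Valued Var. Anal., 27 (2019), pp. 819–840.

[5] F. HARDER, *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*, arXiv:2109.01623.

[6] R. HENRION, A. JOURANI, AND J. OUTRATA, *On the calmness of a class of multifunctions*, SIAM J. Optim., 13 (2002), pp. 603–618.

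[7] A.D. IOFFE, *Approximate subdifferentials and applications I: The finite dimensional theory*, Trans. Amer. Math. Soc., 281 (1984), pp. 389–416.

[8] A.D. IOFFE, *On the theory of subdifferentials*, Adv. Nonlinear Anal., 1 (2012), pp. 47–120.

[9] A.D. IOFFE AND J.V. OUTRATA, *On metric and calmness qualification conditions in subdifferential calculus*, Set-Valued Anal., 16 (2008), pp. 199–227.

[10] P. MICHEL AND J.-P. PENOT, *A generalized derivative for calm and stable functions*, Differential Integral Equations, 5 (1992), pp. 433–454.

[11] B.S. MORDUKHOVICH, *Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions*, Trans. Amer. Math. Soc., 340 (1993), pp. 1–35.

[12] B.S. MORDUKHOVICH AND Y. SHAO, *Nonsmooth sequential analysis in Asplund spaces*, Trans. Amer. Math. Soc., 348 (1996), pp. 1235–1280.

[13] B. O'NEILL, *Induced homology homomorphisms for set-valued maps*, Pacific J. Math., 7 (1957), pp. 1179–1184.

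[14] J.V. OUTRATA, *Optimality conditions for a class of mathematical programs with equilibrium constraints*, Math. Oper. Res., 24 (1999), pp. 627–644.

[15] R.T. ROCKAFELLAR AND R.J.-B. WETS, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[16] J.S. TREIMAN, *The linear nonconvex generalized gradient and Lagrange multipliers*, SIAM J. Optim., 5 (1995), pp. 670–680.
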